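\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An EXPSPACE-hardness Framework and the Complexity of Xiangqi with a Perpetual Chase Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Xiangqi (Chinese Chess), a player who repeats a position by perpetually checking, or by perpetually chasing one piece, loses.
We introduce an EXPSPACE-hardness framework in which the set of visited positions serves as memory, and we construct its gadgets in Xiangqi.
We consider generalized boards with enlarged palaces and no move limit, on which play stops when a position has been repeated $k$ times and each of the $k$ loops is judged separately.
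We prove that this game is EXPSPACE-complete for every fixed $k\ge 1$ and every move-by-move definition of a chase that satisfies two basic conditions.
If only perpetual check is punished, the game is in EXPTIME.
\end{abstract}

\section{Introduction}

The usual proof that a board game is in EXPTIME evaluates each of its exponentially many positions.
This is valid when the winner depends only on the current position.
Xiangqi, however, judges a repetition by the moves that produced it.
Perpetual check and perpetual chase lose, while other repetitions are drawn.

Zhang \cite{zhang} proved Xiangqi EXPTIME-complete without considering these rules.
He also asked for further hardness frameworks, and pointed out the difficulty of using history to reach EXPSPACE with polynomially many gadgets.
We give such a framework and apply it to Xiangqi itself.
With the perpetual chase rule formalized in Section 4.1, generalized Xiangqi is EXPSPACE-complete.
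It is therefore outside PSPACE, and it is outside EXPTIME unless $\mathrm{EXPTIME}=\mathrm{EXPSPACE}$.

The tournament rules are written for human referees, so any formalization involves choices.
In ours the palaces grow with the board, there is no move limit, each loop of a repetition is judged separately, and whether a move is a chase does not depend on the reply.

The main idea is a loop of eight moves that permutes three identical elephants.
Read from one starting position, Black chases the same elephant throughout and loses.
Read from a certain other position, he changes his victim halfway.
The outcome thus depends on which position repeats first, so Red can use the loop to test whether a position has occurred before.

Section 2 reviews earlier work, Section 3 describes the framework, Section 4 applies it to Xiangqi, and Section 5 concludes.

\section{Previous Work}

In 1981, Fraenkel and Lichtenstein \cite{chess} proved Chess EXPTIME-complete.
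In 1984, Robson \cite{robson} showed that several games become EXPSPACE-complete when repeating a position is made illegal.
The idea of using the history as exponential memory is his.
In our setting repetition is legal, and the winner is determined by the moves in the loop.
In 2014, Aminof and Rubin \cite{fcg} studied games on explicit graphs that are decided by their first cycle, and showed that such games can be PSPACE-complete.

In 2015, Aloupis et al.\ \cite{nintendo} gave a PSPACE-hardness framework based on doors.
In 2019, Zhang \cite{zhang} extended it to EXPTIME and applied it to Xiangqi and Janggi.
Our lock gadget is a version of the locking toggle of Demaine, Hendrickson and Lynch \cite{toggle}.
The use of an almost full board, on which a few empty points move, also appears in the Chess reductions of Brunner et al.\ \cite{helpmate}.
In 2026, Li, Zhang and Yang \cite{kingchasing} proved that mating by consecutive checks is NP-hard in Xiangqi with enlarged palaces.

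The repetition rules of Xiangqi \cite{wxf} have mostly been studied by programmers.
In 2005, Fang \cite{fang} treated them in endgame databases.
In 2006, Wu, Hsu and Hsu \cite{ghi} studied the dependence on history that they cause in game-tree search.
In their description a player loses by violating the same rule in three consecutive loops, and our formalization follows this description.
In 2024, Tan and Watkinson Medina \cite{tan} gave an algorithm that agrees with all examples in the official manual.
We know of no previous lower bound for Xiangqi beyond EXPTIME-hardness.

\section{Hardness Framework}

We first define a formula game with memory, and then list the gadgets that simulate it.

\subsection{The Switch Game}

A \emph{switch game} has a set of Boolean variables, among them $\mu,\alpha,\beta,\rho_0,\rho_1$, and an initial assignment in which these five are $0$.
Each variable $v$ has a \emph{condition} $\varphi_v$, a CNF formula in the other variables.
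There is also a bit $\delta$, initially $0$, which belongs to Black and is not part of the assignment.
Red repeatedly flips a variable whose condition holds, subject to the following rules.
\begin{itemize}
\item He may flip $\rho_b$ only if $\alpha=0$ and $\delta=b$.
\item Whenever he flips $\alpha$ from $1$ to $0$, Black chooses $\delta$.
\item The \emph{address} of an assignment is its restriction to the variables other than $\mu$.
An assignment is \emph{active} if $\alpha=0$ and $\varphi_\mu$ holds.
Flipping $\mu$ at an active assignment \emph{marks} its address for ever.
\item Red wins on reaching an active assignment with $\mu=1$ and an unmarked address.
\end{itemize}

\begin{proposition}\label{switch}
Let $L$ be in EXPSPACE.
From an input word one can construct, in polynomial time, a switch game in which $\alpha=1$ implies $\varphi_\mu$ and the following hold.

\emph{(a)} If the word is in $L$, Red has a winning strategy that never repeats an assignment and ends with $\beta=\delta$.
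From every stage of this strategy he could also force $\alpha=0$, and he could force reaching each of two different addresses with $\alpha=1$.

\emph{(b)} If the word is not in $L$, Black has a strategy under which Red never wins and $\beta=\delta=0$ at every active assignment.
\end{proposition}

\begin{proof}
EXPSPACE equals alternating exponential time \cite{cks}.
The Cook--Levin tableau therefore turns the input into a prenex quantified formula with exponentially many variables $x_1,\dots,x_N$ and $2^n$ clauses of three literals.
The formula is true if and only if the word is in $L$.
Its $i$th quantifier and its $j$th clause are computable in polynomial time from the word and the binary indices.

\emph{Step 1: a directed graph.}
Take a vertex $V_i$ for each variable, owned by Red if $x_i$ is existential and by Black otherwise.
Take two vertices $W_\ell,T_\ell$ for each literal $\ell$.
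For $\ell\in\{x_i,\neg x_i\}$ add arcs $V_i\to W_\ell$ and $T_\ell\to V_{i+1}$.
Choosing $W_\ell$ means making $\ell$ false.
The vertex $V_{N+1}$ is the root of a binary tree of Black vertices whose leaves are the clauses.
A clause has an arc to $T_\ell$ for each of its literals $\ell$.
The clauses and the $T_\ell$ belong to Red.

\emph{Step 2: an undirected graph.}
A \emph{state} consists of a binary \emph{name} of polynomial length and the values of $\mu,\alpha,\beta,\rho_0,\rho_1$.
A vertex of Step 1 is represented by states with $\alpha=\rho_0=\rho_1=0$ and either value of $\beta$.
The vertices $W_\ell$ and $T_\ell$ share a \emph{memory name} $\ell$, and have $\mu=0$ and $\mu=1$ respectively.
Every other vertex has its own name and allows either value of $\mu$.
We start at $V_1$.

We join states by undirected \emph{edges}.
Unless stated otherwise, an edge changes only the name and requires $\alpha=\rho_0=\rho_1=0$.
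An \emph{ask link} between two names permits flipping $\alpha$ at both of them, and joins them by an edge that requires $\alpha=1$.
A \emph{read-$b$ link} is a path through two new names at which $\rho_b$ may be flipped, and its middle edge requires $\rho_b=1$.
It can be crossed only if $\delta=b$.

For a Black vertex $s$ with successors $s_0,s_1$, and for an arc from a Red vertex $s$ to $s_0=s_1$, we take new names and build the corridor
\[
s \;-\; n_1 \overset{\text{ask}}{\longleftrightarrow} n_2
\overset{\text{read }b}{\longleftrightarrow} n_3^b
\overset{\text{ask}}{\longleftrightarrow} n_4^b
\overset{\text{read }c}{\longleftrightarrow} n_5^{bc} \;-\; s_b
\qquad (b,c\in\{0,1\}).
\]
The last edge joins $n_5^{bc}$, with either value of $\beta$, to $s_b$ with $\beta=c$.
An end edge at $W_\ell$ or $T_\ell$ exists only for the corresponding value of $\mu$.

\emph{Step 3: the conditions.}
A circuit of polynomial size recognizes the edges.
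We add a variable $\kappa$, and scratch variables for two states and for the gates of this circuit.
Scratch variables may be flipped when $\kappa=0$.
The bits of the name and $\beta$ may be flipped when $\kappa=1$.
The condition $\varphi_\kappa$ says that the scratch holds an edge $\{u,u'\}$ with correct gate values, and that the current state is $u$ or $u'$.
This is a CNF of polynomial size.
Thus a period with $\kappa=1$ either crosses one edge or leaves the state unchanged.

The variables $\alpha$ and $\rho_b$ may be flipped when $\kappa=0$ and a flag bit in the name permits it.
Finally, $\varphi_\mu$ says that either $\alpha=1$, or $\kappa$ and the scratch are zero and a flag shows a memory name.

\emph{Proof of (a).}
Red crosses each corridor forwards and reads the actual value of $\delta$ both times.
During the second ask he gives $\mu$ the value needed at $s_b$.
So he arrives at each vertex with $\beta=\delta$.
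At $W_\ell$ he clears the scratch and flips $\mu$, which takes him to $T_\ell$.
He follows a winning strategy for the formula, so the clause chosen by Black has a true literal $\ell$.
He goes to $T_\ell$ and clears the scratch.
He has never visited $W_\ell$, so he wins.
If he makes no unnecessary flips, no assignment recurs.
For the last claim, he can always finish the current ask or go forward to another one, and the two ends of an ask link have different names.

\emph{Proof of (b).}
Black chooses $\delta=0$ at $n_1$ and at $n_4^b$, and $\delta=1-b$ at $n_3^b$.
At $n_2$ he chooses the index of the successor he wants.
If Red crosses the second ask link backwards, he reaches $n_3^b$ with $\delta\ne b$ and cannot cross the read link.
Hence corridors are crossed only forwards, to the successor chosen by Black.
Only $c=0$ can be read at $n_4^b$, and a return from $n_1$ to $s$ has $\delta=0$ and an unchanged $\beta$.
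So $\beta=\delta=0$ at every vertex of Step 1.

Before Red first reaches $V_{N+1}$, he assigns $x_1,\dots,x_N$ in order and marks the address of every false literal.
Black chooses the universal variables so that some clause is false, and thereafter always steers to this clause.
Red reaches $T_\ell$ only from $W_\ell$ or from this clause, and in both cases its active address is marked.
\end{proof}

\subsection{EXPSPACE-hardness Framework}

Red moves an avatar along two-way paths, which may branch.
Each literal ``$v=b$'' of the switch game has a \emph{key}, which is either free or locked in one place.

\textbf{Door gadget.}
A door belongs to one key.
The avatar can pass it, in either direction, if and only if the key is free.

\textbf{Lock gadget.}
A lock belongs to one key.
The avatar can pass it forwards if and only if the key is free, and this locks the key there.
It can pass backwards if and only if the key is locked there, and this frees the key.

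\textbf{Choice gadget.}
This gadget holds $\delta$ and has three paths.
Crossing the \emph{ask path} forwards allows Black to change $\delta$, until the path is crossed backwards.
\emph{Read path $b$} can be crossed if and only if $\delta=b$.

\textbf{Memory gadget.}
This is a path with a \emph{write end} and a \emph{test end}.
It has no lasting state.
Crossing it with $\alpha=0$ puts a position into the history that depends only on the address.
Entering at the test end wins if that position has not occurred.

We attach one block for each variable $v$ to a common path.
The block is a series of \emph{stages}, and each stage is a bundle of parallel paths.
For each clause of $\varphi_v$ there is a stage with one door for each literal.
The last stage has two paths, carrying forward locks for the keys ``$v=0$'' and ``$v=1$''.
Their far ends are joined by a path called the \emph{bridge} of $v$.

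When the avatar is outside the block, the key of the false literal of $v$ is locked in this last stage.
The avatar can enter the last stage only if $\varphi_v$ holds, and only by locking the key of the true literal.
If it crosses the bridge and leaves through the other lock, it has flipped $v$.

The bridges of $\alpha,\rho_0,\rho_1$ run through the three paths of the choice gadget.
The bridge of $\mu$ runs through the memory gadget, with the write end on the side $\mu=0$.
Just before its last stage, the block of $\mu$ has one more stage for each $v\ne\mu$, consisting of forward locks for the two keys of $v$.
So when the avatar is on the bridge of $\mu$, \emph{every key is locked, in a place determined by the address}.

\textbf{Layout.}
Give each key a horizontal band, along which it travels.
Draw every stage as parallel vertical runs that cross all bands and are joined at both ends.
Put the gadget of each run in the band of its key.
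A further vertical run joins the bottom of one stage to the top of the next.
The common path lies above all blocks, and the bridges hang below them.
We make the blocks of $\rho_1,\alpha,\rho_0$ consecutive, so that their bridges reach the choice gadget without crossing.
The drawing has polynomial size.
Its only crossings are between a path of the avatar and a path of a key.

\section{Complexity of Xiangqi}

\subsection{Rules and Upper Bounds}

The board has $9m$ files and $10m$ ranks, a river in the middle, and two $3m\times 3m$ palaces.
Each player has one general and any number of other pieces, which move as usual.
Generals and advisors may stand on any point of their palace, and elephants on any point of their own half.
A player with no legal move loses.
A position consists of the kind and colour of the piece on each point, together with the player to move.

We say that a piece \emph{attacks} another if it could capture it, disregarding checks.
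We allow any notion of ``this move \emph{chases} that piece'' that is decidable in polynomial time from the position and the move, and satisfies the following conditions.
\begin{itemize}
\item[(C1)] After the move, the chased piece is attacked by some piece that did not attack it before.
\item[(C2)] Suppose an elephant was not attacked before the move.
Suppose that after the move a cannon could legally capture it, if its owner moved again, and there would be no legal recapture.
Then the move chases the elephant.
\end{itemize}
Protection is understood in (C2) as in the official rules, where the recapture must be legal \cite[Section 4.2]{tan}.
The two conditions leave open the special cases concerning generals, soldiers, protected rooks and exchanges.

\textbf{Rule $R_k$.}
Fix $k\ge1$.
The game stops as soon as some position occurs for the $(k+1)$th time.
Its occurrences delimit $k$ \emph{loops}.
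A player has level $2$ if all his moves in all these loops are checks.
Otherwise he has level $1$ if, in each loop, there is a piece that is chased by all his moves in that loop.
Otherwise he has level $0$.
The player with the higher level loses, and equal levels give a draw.

The decision problem asks whether Red can force a win from a given position with empty history.

\begin{proposition}\label{upper}
Xiangqi with $R_k$ is in EXPSPACE.
If level $1$ is replaced by level $0$, it is in EXPTIME.
\end{proposition}

\begin{proof}
Every play has length $2^{O(m^2)}$, so a depth-first search uses exponential space.

For the second claim, give priority $1$ to checks, $2$ to other Red moves, and $3$ to other Black moves.
A repetition is won by Red exactly when its largest priority is even.
Consider the parity game with these priorities, in which a player who cannot move loses.
Its winner has a positional winning strategy \cite{ej}.
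A closed walk consistent with that strategy could be repeated for ever, so its largest priority has the winner's parity.
Hence Red wins the Xiangqi position if and only if he wins the parity game.
Parity games with three priorities are solvable in time polynomial in the number of positions.
\end{proof}

\subsection{Gadgets of Xiangqi}

We use coordinates $(x,y)$, where $y$ increases northwards, towards Black.
The front rank of the red palace is $y=-2$, and that of the black palace is $y=Y$, where $Y=4m-1$.
File $0$ is near the middle of the board.
A point is \emph{even} or \emph{odd} according to $x+y$.

In the figures, \texttt{G, A, H, R, C} are the red general, advisors, horses, rooks and cannons.
The letters \texttt{g, h, c, e, s} are the black general, horses, cannons, elephants and soldiers.
The letter \texttt{E} is a red elephant on a \emph{track point}, \texttt{O} is an empty track point, a dot is any other empty point, and \texttt{\#} is a wall.

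\textbf{Walls.}
Every unspecified point holds a red wall piece.
In Black's half it is a horse.
In Red's half it is a soldier if the point north of it holds a red piece that is not a track elephant.
Otherwise it is an elephant on an odd point and a horse on an even point.

\textbf{Paths.}
Write the even points as $(i-j,\,i+j)$.
An elephant changes $i$ or $j$ by $2$, and the point in between, its \emph{eye}, must be empty.
A path is a sequence of track points whose intermediate eyes are always empty.
The avatar is the only empty point on a network of paths with $i,j$ even.
Each key is the only empty point on a path with $i,j$ odd.
Thus the avatar and the keys travel in the direction opposite to the elephants.
Paths turn and branch freely, and a path of the avatar crosses a path of a key by sharing an eye.

\begin{figure}[ht]
\centering
\begin{minipage}{0.55\linewidth}
\begin{verbatim}
  j \ i  -1   0   1   2   3   4   5
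    3     k   .   c0  .   k   .   k
    2     #   #   m0  #   #   #   #
    1     #   #   c1  #   #   #   #
    0     #   a0  m1  a1  m2  a2  #
   -1     #   .   #   #   #   .   #
   -2     #   a   #   #   #   a   #
\end{verbatim}
\end{minipage}
\caption{Lock gadget, in the coordinates $(i,j)$. Points \texttt{a} belong to the avatar, and points \texttt{k}, \texttt{c} to the key.}
\label{lock}
\end{figure}

\textbf{Lock and door gadgets.}
In Figure \ref{lock}, exactly one of the track points $m_0,m_1,m_2$ is empty, and we call it the \emph{latch}.
It rests at $m_0$.
The only possible moves inside the gadget are the following.
\[
\begin{array}{c|ccccc}
\text{between} & c_0,c_1 & m_0,m_1 & a_0,a_1 & m_1,m_2 & a_1,a_2\\ \hline
\text{eye} & m_0 & c_1 & m_1 & a_1 & m_2
\end{array}
\]
To pass from $a_0$ to $a_2$, Red must make these five moves in order.
The key is then at $c_1$ and the latch at $m_2$, and neither can move until the avatar returns to $a_1$.
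Passing backwards requires the latch at $m_2$ and frees the key.

A door is the same gadget with walls at $m_2$ and $a_2$, and with the exit leading down from $a_1$.
The key must come to open it, and may leave afterwards.

\begin{figure}[ht]
\centering
\begin{minipage}{0.92\linewidth}
\small
\begin{verbatim}
     -9 -8 -7 -6 -5 -4 -3 -2 -1  0  1  2  3  4  5  6  7  8  9 10 11
  3   E  #  #  R  #  #  #  #  #  #  #  #  #  #  #  #  #  R  #  #  E
  2   #  .  #  #  C  C  C  C  C  C  #  C  C  C  C  C  C  #  #  .  #
  1   #  #  E  #  #  #  #  #  #  #  E  #  #  #  #  #  #  #  E  #  #
  0   R  R  #  c  .  .  .  .  .  E  .  .  .  .  .  .  .  .  #  R  R
 -1   #  #  #  #  E  #  #  #  E  #  #  #  E  #  #  #  E  #  #  #  #
 -2   #  #  #  .  #  #  #  O  #  #  C  #  #  .  #  #  #  .  #  #  #
 -3   #  #  E  #  #  #  E  #  #  #  #  #  #  #  E  #  #  #  E  #  #
 -4   #  .  #  R  #  #  #  .  #  #  #  #  #  .  #  #  #  R  #  .  #
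 -5   E  #  #  #  #  #  #  #  E  #  #  #  E  #  #  #  #  #  #  #  E
\end{verbatim}
\end{minipage}
\caption{Choice gadget, in board orientation with a local origin at an even point.}
\label{choice}
\end{figure}

\textbf{Choice gadget.}
In Figure \ref{choice}, the black cannon $D$ stands at $(-6,0)$ if $\delta=0$ and at $(8,0)$ if $\delta=1$.
Read path $0$ runs from $(11,-5)$ to $(11,3)$ and uses $(8,0)$ as an eye.
Read path $1$ runs from $(-9,-5)$ to $(-9,3)$ and uses $(-6,0)$.

The ask path visits $(-1,-5)$, $(-3,-3)$, $(-1,-1)$, $(1,1)$, $(3,-1)$, $(5,-3)$, $(3,-5)$.
To get past $(-1,-1)$, Red must move the elephant from $(0,0)$ to $(-2,-2)$.
This is the moment at which $\alpha$ becomes $1$.
From then on $D$ can slide between its two ends, until Red reverses the move.

If $D$ stops between its ends, the red cannon on that file captures it.
The only pieces that $D$ can capture stand at $(-6,2)$, $(-6,-3)$, $(-7,0)$, $(-8,0)$ and their mirror images in file $1$.
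Each of these points is next to a rook that recaptures.
In all cases the capturing red piece can afterwards shuttle between two points without obstructing any path.
For a cannon, we use two odd points of rank $0$ on the same side of the origin.

\begin{figure}[ht]
\centering
\begin{minipage}{0.68\linewidth}
\begin{verbatim}
      -5 -4 -3 -2 -1  0  1  2  3  4  5  6  7  8
 Y+4   #  #  #  #  #  #  #  #  e  #  #  #  #  #
 Y+3   #  #  #  #  #  #  #  #  H  #  #  #  #  #
 Y+2   #  #  #  #  #  e  e  e  c  e  e  #  #  #
 Y+1   #  #  #  #  #  e  .  s  .  s  #  #  #  #
 Y     #  #  #  #  e  g  e  e  .  e  #  #  #  #
 Y-1   #  #  #  #  e  .  e  #  H  #  #  #  #  #
 Y-2   #  #  #  #  e  .  e  #  .  #  C  #  #  #
                      :        :
   4   #  #  #  #  #  .  #  #  .  #  C  #  #  #
   3   #  #  #  h  #  .  #  #  .  #  #  #  #  #
   2   #  .  .  E  .  .  .  E  .  .  H  #  #  #
   1   #  .  .  .  .  .  .  .  .  .  #  #  #  #
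   0   #  E  .  .  .  E  .  .  c  E  #  #  #  #
  -1   #  .  .  .  .  .  .  .  .  .  .  #  C  #
  -2   #  .  A  E  A  h  A  A  G  A  A  E  #  #
  -3   #  #  .  #  #  C  #  #  #  #  #  #  .  #
  -4   #  E  #  #  #  #  #  #  #  #  #  #  #  E
\end{verbatim}
\end{minipage}
\caption{Memory gadget. The omitted ranks copy rank $4$ in Red's half and rank $Y-2$ in Black's half.}
\label{memory}
\end{figure}

\textbf{Memory gadget.}
In Figure \ref{memory} we name the track points
\[
q=(0,0),\quad p=(-2,-2),\quad t=(-4,0),\quad z=(-2,2),\quad o=(2,2),\quad w=(-4,-4).
\]
The points $q,p,t,z$ form a cycle.
The test end $w$ is joined to $p$.
The write end $(8,-4)$ is joined to $q$ through $(6,-2)$, $(4,0)$ and $o$.
We regard $\mu$ as flipped when the avatar passes between $o$ and $q$.
An arrow such as $q\to p$ always denotes the move of an elephant.

We also name the following pieces.
\begin{itemize}
\item The black cannon $S$ moves \emph{up} from $(3,0)$ to $(3,2)$, and \emph{down} again.
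These are Black's waiting moves.
\item The red cannon $X$ at $(0,-3)$ checks when exactly one piece stands between it and the black general.
Initially there are two, the elephant on $q$ and the black horse $B$ at $(0,-2)$.
Emptying $q$ gives check, and $B$ parries by stepping \emph{out} to $(\pm1,0)$.
Refilling $q$ gives check again, and $B$ parries by stepping \emph{back} to $(0,-2)$.
\item The black horse $Z$ at $(-2,3)$ can move only when $z$ is empty.
\item The red horses $M_1$ at $(3,Y-1)$ and $M_2$ at $(3,Y+3)$ both aim at $(2,Y+1)$.
A red horse on that point mates, since it can be neither captured nor blocked, and the black general cannot move.
\item The black cannon $K$ at $(3,Y+2)$ blocks the leg of $M_2$.
Exactly two pieces, $M_1$ and $S$, stand between $K$ and the red general.
So $M_1$ is pinned, and $S$ uncovers a check if it leaves this stretch of file $3$.
\item The red horse $H$ at $(5,2)$ guards $(3,1)$ and $(3,3)$.
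The red cannons on files $5$ and $7$ guard all other points of the stretch except $(3,0)$ and $(3,2)$.
\end{itemize}

\textbf{Assembly.}
We draw the layout of Section 3.2 in the coordinates $(i,j)$, south of rank $-4$, with the gadgets far apart and joined by long paths.
This needs only polynomial $m$.
The avatar starts on the common path, and Red moves first.

The walls cannot move.
The wall soldiers have not crossed the river and are blocked by red pieces.
In Black's half, the only wall horses with an empty leg are those beside file $3$, and they aim at red pieces on its other side.
In Red's half, the wall elephants and horses aim only at odd points.
Odd points without a red piece occur only in Figure \ref{memory} and on rank $0$ of Figure \ref{choice}.
The wall pieces with an empty eye or leg on the latter rank aim at walls on its other side.
The wall elephants at $(-4,-3)$, $(-2,-3)$, $(6,-3)$, $(-3,-4)$, $(7,-4)$ have all their eyes blocked, and the two beside file $0$ at the river aim at walls.

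The advisors and both generals cannot move either, because every empty point they could step to is outside their palace.
The figures show that the rooks, the guarding cannons, and the black elephants and soldiers have no moves.
So Black can move only $S,D,B,Z,K$.
As long as Black moves no piece to a guarded point and keeps $M_1$ pinned and $M_2$ blocked, Red can move only track elephants, $H$, and, when $(0,-2)$ is empty, $X$.

\textbf{Parity.}
Let $\Phi$ be the sum of $\lfloor x/2\rfloor$ over all empty track points.
Every move of a track elephant changes its parity.
Suppose Black only moves $S$ up or down, $B$ out or back, or $D$ from end to end.
Then
\[
\Phi+[S\text{ is up}]+[B\text{ is out}]+\delta \pmod 2
\]
has the same value at all of Red's turns.

When the avatar is on the bridge of $\mu$, each key of a variable $v\neq\mu$ is in one of its two locks.
We place these locks at even distance along the key's path, except that the distance is odd for the key ``$\beta=1$''.
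A locked latch is two moves from its resting place.
Hence, when $\alpha=0$, the address contributes $\beta$ plus a constant to $\Phi$.
The points $p,z,o$ contribute $1$, and $q,t$ contribute $0$.
At Red's turns, $B$ is out exactly when the avatar is on $q$.
We can therefore choose the initial place of $S$ so that the following holds.
\begin{itemize}
\item[(P)] If $\alpha=0$ and $\beta=\delta$, then at Red's turns $S$ is down when the avatar is on $p,z,o$ or $q$, and up when it is on $t$.
\end{itemize}

\subsection{EXPSPACE-hardness of Xiangqi}

Let $U$ be a position with the avatar on $p$, with $S$ up and $B$ at $(0,-2)$, and with Black to move.
The following \emph{test loop} leads from $U$ to $U$.
We write $V$ for the elephant that stands on $t$ at its start.
\begin{center}
\begin{tabular}{lll}
Red & Black & $S$ now attacks $V$\\ \hline
 & $S$ down & on $t$, over $q$\\
$q\to p$, check & $B$ out & on $t$, over $B$\\
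$z\to q$, check & $B$ back & on $t$, over $q$\\
$t\to z$ & $S$ up & on $z$, over $o$\\
$p\to t$ & &
\end{tabular}
\end{center}
The elephant $V$ is not attacked just before any of these four Black moves.
After each of them $S$ could legally capture $V$.
This capture would uncover the check by $K$, so no recapture would be legal.
By (C2), all four moves chase $V$.
Red's move $t\to z$ is not a check, and by (C1) it is not a chase.
So if none of its positions has occurred before, playing the test loop $k$ times wins for Red.

\begin{lemma}\label{red}
In case \emph{(a)} of Proposition \ref{switch}, Red can force a win.
\end{lemma}

\begin{proof}
Red plays his strategy for the switch game, making each flip by a shortest sequence of moves.
He crosses the memory gadget by way of $o,q,p$.
Since no assignment recurs, no position recurs.
Finally he enters the memory gadget at the test end, with $\alpha=0$, $\beta=\delta$, and an address at which he has never entered it.
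By (P) he reaches a position $U$, and he plays the test loop $k$ times.

Throughout, Red refills $q$ immediately after emptying it, and $z$ is occupied after each of his non-checking moves.
So $Z$ never has a legal move, and $B$ has one only when Black is in check.
Besides the moves already considered, Black has only the following improper moves.

(1) $K$ moves. Then $M_2$ mates.

(2) $S$ leaves the stretch between $M_1$ and the red general.
This includes all its captures and interpositions.
Then $M_1$ moves to $(2,Y+1)$, which removes the screen of $K$ and mates.

(3) $S$ stops on a guarded point of the stretch.
Red captures it, and $B$ is still pinned.
If $\alpha=1$, Red now makes $\alpha=0$, keeping the avatar off $z$.
The capturing piece can obstruct only the step between $o$ and $(4,0)$, so the avatar can leave the memory gadget if it is inside.
Once $\alpha=0$, every move of $D$ loses that piece, and Black's only other moves are those of $K$.

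(4) $B$ parries a check by going from $(\pm1,0)$ to $(0,2)$, where it is pinned.
Red plays $t\to z$ if $z$ is empty, and then captures $B$ with $X$ over $q$.
Keeping the avatar off $z$, he takes it out of the memory gadget, makes $\alpha=0$, and walks on along a path.
Now $X$ guards $(3,2)$ over $o$.
After at most one move down, any move of $S$ is answered as in (2) or (3).

(5) $D$ captures, or stops between its ends.
Red captures it and obtains a spare piece that shuttles between two points.
Both read paths are now open.
He selects an address with $\alpha=1$ that he can reach and that differs from the current one.
By parity, exactly one of the two places of the spare piece makes $S$ be up when the avatar steps from $w$ to $p$ at this address.
Red puts the spare piece on the other place and brings the avatar to $w$ at the selected address.
He then moves the spare piece, steps to $p$, and plays the test loop $k$ times.
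All positions of this loop are new.

Each of (3)--(5) involves a capture, so earlier positions cannot recur, and Red chooses his walks without repetitions.
During (3) he ignores improper move (4).
During (3) and (4) he answers (5) by capturing $D$ and continuing.
Any other improper move takes him to a case with a smaller number.
Hence he always wins.
\end{proof}

\begin{lemma}\label{black}
In case \emph{(b)} of Proposition \ref{switch}, Black can avoid losing.
\end{lemma}

\begin{proof}
Black parries checks by moving $B$ between $(0,-2)$ and $(1,0)$.
When he is not in check he makes a \emph{quiet} move, as follows.
\begin{itemize}
\item If $\alpha=1$ and the avatar is on the bridge of $\mu$, he moves $S$ down if it is up, and otherwise moves $D$ to its other end.
\item If $\alpha=1$, the avatar is on the bridge of $\alpha$, and $\delta$ is not the value that his switch-game strategy would now choose, he moves $D$ to its other end.
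\item Otherwise he moves $S$ up or down.
\end{itemize}
Red's flips then form a play of the switch game against Black's strategy.
By the first rule and by (P), $S$ is down whenever Red checks.
Red has three kinds of improper moves.

(1) $H$ moves to $(3,1)$ or $(3,3)$.
This is legal only north of $S$.
Then $K$ captures $H$ and checks over $S$.
No red piece can capture $K$ or interpose, so this is mate.

(2) $X$ moves while $B$ is out.
Then $B$ goes from $(1,0)$ to $(3,-1)$, and $S$ checks over it.
There is no room to interpose, $S$ cannot be captured, and a piece capturing $B$ would itself be a screen.
So this is mate.

(3) Red plays $z\to t$.
Then $Z$ moves to $(-1,1)$, the eye between $z$ and $q$, and Red has to play $t\to z$.
If $S$ is up, Black moves it down, and Red's reply cannot be a check because the avatar is on $t$.
Black then moves $Z$ to $(1,0)$.
From now on he parries checks with $B$ on $(0,-2)$ and $(-1,0)$.
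He answers any other move with $Z$ to $(3,-1)$, which mates as in (2).
Red thus has level $2$ in any repetition and cannot win.

Assume that Red makes no improper move.
Black always has his prescribed move and never checks.
So if Red wins, the game ends with level $1$ for Black and level $0$ for Red.
One of the $k$ loops then contains a non-checking Red move, and hence a quiet Black move.

Consider any of the loops that contains a quiet Black move, and let $V$ be the piece chased in it.
Black's moves create new attacks only on the following pieces.
\begin{center}
\begin{tabular}{lll}
move & track elephants & immovable pieces\\ \hline
$S$ up & on $z$ & on rank $2$\\
$S$ down & on $t$ & on rank $0$\\
$B$ out & on $t$ or $o$ & on $(2,-2)$\\
$B$ back & on $t$ & none\\
$D$ to an end & none & on the file of that end
\end{tabular}
\end{center}
A loop contains the reverse of each of its quiet moves.
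No immovable piece is newly attacked both by a quiet move and by its reverse.
By (C1), $V$ is a track elephant, $D$ does not move, and $S$ moves both up and down.

After $S$ moves up, $V$ is on $z$.
If another Black move followed in the loop, Red would first have to carry $V$ to $t$ or $o$ in one move.
The only such move is $z\to t$, which is improper.
So $S$ moves up exactly once, as Black's last move in the loop.
His preceding move left $V$ on $t$ or $o$, so Red's move in between was $t\to z$.
The loop ends either immediately after $S$ moves up, or after the further move $p\to t$.

It follows that in the repeated position $S$ is up and the avatar is on $t$ or $p$.
Also $\alpha=0$, by Black's first rule.
Apart from $t\to z$ and $p\to t$, all Red moves in the loop are checks, so the address has a constant value $a$.
The avatar visits $z$ and cannot come there from $t$, so it visits $q$.
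Hence the loop contains the position $Q(a)$ in which the avatar is on $q$, $B$ is on $(1,0)$, $S$ is down, $\delta=0$, and Red is to move.
This position is determined by $a$, because all keys are locked.

Since $S$ is up in the repeated position, Black's first move in every loop is quiet.
So the argument applies to all $k$ loops, and each of them contains $Q(a)$.

At the start of the first loop the assignment is active and $\mu=1$.
Red does not win the switch game, so $a$ is already marked.
The avatar has therefore been on $q$ at this address, and $Q(a)$ occurred before the first loop.
Then $Q(a)$ occurs for the $(k+1)$th time before the last loop ends, and the game would have stopped earlier.
This is a contradiction.
\end{proof}

\begin{theorem}
Fix $k\ge1$ and a polynomial-time, move-by-move notion of chase satisfying \emph{(C1)} and \emph{(C2)}.
Deciding whether Red can force a win in Xiangqi on $9m\times10m$ boards, with $3m\times 3m$ palaces, rule $R_k$ and no move limit, is EXPSPACE-complete.
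\end{theorem}

\begin{proof}
Membership is Proposition \ref{upper}.
Proposition \ref{switch} and the construction of Section 4.2 give a polynomial-time reduction from any language in EXPSPACE.
It is correct by Lemmas \ref{red} and \ref{black}.
\end{proof}

\textbf{Remarks.}
As in \cite{zhang}, we do not require the position to be reachable from an opening arrangement.
Two other readings of the chase rule are not covered by our proof.
First, successive test loops chase different elephants, so for $k\ge2$ we do not treat a rule demanding one physical victim across all loops.
Second, the algorithm of \cite{tan} counts a threat as a chase only if the reply removes it, and the last threat in the test loop is not removed.

\section{Conclusion}

We introduced a framework in which one memory gadget, used at exponentially many addresses, turns the history of a game into storage.
With it we proved that generalized Xiangqi with enlarged palaces and rule $R_k$ is EXPSPACE-complete.
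The chase rule is responsible for this, since the game with only the perpetual check rule is in EXPTIME.

It remains open whether the result holds with $3\times3$ palaces, and under the two other readings mentioned above.
It would also be interesting to find memory gadgets in other games whose rules depend on the history.

\end{document}
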